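# A SHORT PROOF OF THE UNIFORM STRONG RATE OF THE NEAREST NEIGHBOR DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat f_n$ be the $k_n$-NN estimate of a density $f$ on the line, based on an i.i.d. sample. Yang and Zhao [1] proved that if $f$ is Hölder smooth of order $\lambda$ $(0<\lambda\le 2)$ on the whole line, then for a suitable $k_n$

$$\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{\lambda/(1+3\lambda)}\sup_x|\hat f_n(x)-f(x)|\le C\quad a.s.$$

We prove this from a union bound over at most $2n$ binomial variables and one elementary inequality for the average of $f$ over an interval. No empirical process inequality is used, and points of high and low density are treated together. The proof gives $C=14(L+1)$, where $L$ is the Hölder constant. We also give short proofs of the pointwise rate (where $f(x)>0$) and of the lower bounds in [1].

## §1. Introduction

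Consider independent real observations $X_1,\dots,X_n$ with a common density $f$. For a nonrandom integer $k=k_n$ with $1\le k\le n$, write $a_n(x)$ for the $k$th smallest of the distances $|X_i-x|$. The nearest neighbor estimate of Loftsgaarden and Quesenberry [2] is

$$\hat f_n(x)=\frac{k}{2na_n(x)}. \tag{1}$$

Moore and Henrichon [3] proved its uniform consistency in probability for positive, uniformly continuous $f$. Devroye and Wagner [4] removed positivity and obtained almost sure convergence. The work on rates closest to this note is the following.

1) For $\lambda$-Lipschitz $f$ with $\lambda\le1$, Chen [5, 6] obtained the uniform rate $n^{-\lambda/(1+3\lambda)}\sqrt{\log n}$ and showed that the power of $n$ is best possible (we follow the account in [1]). Yang and Zhao [1] lowered the power of the logarithm and allowed all $\lambda\le2$. They split the line at a level of $f$ depending on $n$, cover the upper level set by polynomially many short intervals, and apply a uniform deviation inequality of Devroye and Wagner on each of these and again on the lower level set.

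2) Mack [7] gave uniform rates on an interval where $f$ is bounded away from zero. Zhao and Lai [8] gave rates on $R^d$ for densities whose first two derivatives decay with $f$. They also use a grid where $f$ is large and a second argument where it is small.

3) Dasgupta and Kpotufe [9] gave finite-sample upper and lower bounds for $\hat f_n(x)$, under conditions linking $k$, $f(x)$ and the local modulus of continuity. These bounds rest on the relative Vapnik–Chervonenkis inequality. Portier [10] has a recent proof of that inequality by symmetrization.

The aim of this note is a proof of the main result of [1], Theorem 2 below, which needs neither level sets nor such inequalities.

We keep the terminology of [1]. For $\lambda\in(0,2]$, consider the inequality

$$\begin{aligned}|f(y)-f(x)|&\le L|y-x|^{\lambda} &&\text{if } 0<\lambda\le1,\\ |f'(y)-f'(x)|&\le L|y-x|^{\lambda-1} &&\text{if } 1<\lambda\le2.\end{aligned} \tag{2}$$

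The *$\lambda$-condition at $x$* means that (2) holds, with some $L$, for all $y$ near $x$. The *$\lambda$-condition* means that (2) holds with one $L$ for all $x$ and $y$, and that $f'$ is bounded if $\lambda>1$. Our upper bounds do not use the boundedness of $f'$.

The three theorems below are those of [1], with (6) and the explicit constant in (7) added.

**Theorem 1.** *Let $\lambda\in(0,2]$, and let $x$ be a point with $f(x)>0$ at which the $\lambda$-condition holds. For $k=[n^{2\lambda/(1+2\lambda)}(\log n)^{1/(1+2\lambda)}]$ there is a constant $C(x)$ such that*

$$\limsup_{n\to\infty}\,(n/\log n)^{\lambda/(1+2\lambda)}|\hat f_n(x)-f(x)|\le C(x)\quad a.s. \tag{3}$$

*If moreover*

$$\lim_{h\downarrow0}\,h^{-1-\lambda}\int_{x-h}^{x+h}(f(t)-f(x))\,dt=e_1\ne0, \tag{4}$$

*then no sequence $k=o(n)$ gives*

$$|\hat f_n(x)-f(x)|=o(n^{-\lambda/(1+2\lambda)})\quad a.s. \tag{5}$$

**Theorem 2.** *Let $\lambda\in(0,2]$, and let the $\lambda$-condition hold with constant $L$. If $k/\log n\to\infty$, then almost surely, for all large $n$,*

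$$\sup_x|\hat f_n(x)-f(x)|\le(L+1)\Big\{12\sqrt{\frac{\log n}{k}}+2\Big(\frac kn\Big)^{\lambda/(1+\lambda)}\Big\}. \tag{6}$$

*In particular, $k=[n^{2\lambda/(1+3\lambda)}(\log n)^{(1+\lambda)/(1+3\lambda)}]$ gives*

$$\limsup_{n\to\infty}\,(n/\log n)^{\lambda/(1+3\lambda)}\sup_x|\hat f_n(x)-f(x)|\le14(L+1)\quad a.s. \tag{7}$$

**Theorem 3.** *For each $\lambda\in(0,2]$, some density satisfying the $\lambda$-condition admits no sequence $k$ with*

$$\sup_x|\hat f_n(x)-f(x)|=o(n^{-\lambda/(1+3\lambda)})\quad a.s. \tag{8}$$

*For $\lambda=2$, where the excluded rate is $o(n^{-2/7})$, the density can be chosen with bounded derivatives of all orders.*

The whole proof of Theorem 2 consists of Lemma 1, Lemma 3 and one substitution. The proof in [1] compares $a_n(x)$ with radii close to $k/(2nf(x))$. These blow up as $f(x)\to0$, which forces the splitting of the line. We never estimate $a_n(x)$ in proving Theorem 2. Lemma 1 locates the *probability* of the nearest neighbor interval, and Lemma 3 bounds the bias by that probability, however long the interval is.

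Writing $\hat f_n$ in terms of this probability goes back to [2, 3], and Lemma 1 is a quantitative version of the first step of [3]. Its statement is not new, since up to the constant it follows from the inequalities in [9, 10]. We prove it directly by two classical devices: the quantile partition from the Glivenko–Cantelli theorem, and Chernoff's exponential bound. The simplification comes from pairing it with Lemma 3, which we have not found in earlier work.

## §2. The Almost Sure Rate of $\hat f_n(x)$

Put

$$\mu(x,a)=\int_{x-a}^{x+a}f(t)\,dt,\qquad g(x,a)=\frac{\mu(x,a)}{2a},\qquad p_n(x)=\mu(x,a_n(x)).$$

The $\lambda$-condition at $x$ gives, for small $a>0$,

$$|g(x,a)-f(x)|\le La^\lambda. \tag{9}$$

For $\lambda\le1$ this follows by averaging (2). For $\lambda>1$, the mean value theorem gives $|f(x+t)-f(x)-tf'(x)|\le L|t|^\lambda$, and the linear term averages to zero over $[-a,a]$. Under the global $\lambda$-condition, (9) holds for all $x$ and all $a>0$.

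The two lemmas of this section hold for every density.

**Lemma 1.** *Let $k/\log n\to\infty$ and $\eta_n=6\sqrt{\log n/k}$. Almost surely, for all large $n$ and simultaneously for all $x$,*

$$|np_n(x)/k-1|\le\eta_n\le1/2 \tag{10}$$

*and*

$$|\hat f_n(x)-f(x)|\le2\eta_nf(x)+2|g(x,a_n(x))-f(x)|. \tag{11}$$

*Proof.* Let $r=\lceil5\sqrt{k\log n}\,\rceil$, and take $n$ so large that $r+1\le k\eta_n\le k/2$. Cut the line into $n$ consecutive intervals of probability $1/n$, called cells. An *$m$-block* is a union of $m$ consecutive cells.

The number $Y$ of observations in a given $m$-block is $B(n,m/n)$. For $m\le2k$ and $|s|\le1$,

$$Ee^{s(Y-m)}\le e^{m(e^s-1-s)}\le e^{2ks^2}.$$

By Markov's inequality with $s=\pm r/(4k)$, each of the events $Y\ge m+r$ and $Y\le m-r$ has probability at most $e^{-r^2/(8k)}\le n^{-3}$. There are at most $n$ blocks of each size. So by the Borel–Cantelli lemma, almost surely for all large $n$,

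*every $(k-r)$-block holds fewer than $k$ observations, and every $(k+r)$-block holds more than $k$.*

Now take any $x$. The interval $[x-a_n(x),x+a_n(x)]$ holds at least $k$ observations, so it meets at least $k-r+1$ cells. Its interior holds fewer than $k$ observations, so it contains at most $k+r-1$ cells. An interval contains all but at most two of the cells it meets. Hence

$$k-r-1\le np_n(x)\le k+r+1,$$

which gives (10). In particular $a_n(x)>0$.

Finally, put $\rho=np_n(x)/k$. By (1), $\rho\hat f_n(x)=g(x,a_n(x))$, so

$$\rho\,(\hat f_n(x)-f(x))=(1-\rho)f(x)+\big(g(x,a_n(x))-f(x)\big).$$

Since $\rho\ge1/2$ and $|1-\rho|\le\eta_n$, (11) follows. ∎

The next lemma is needed only for the lower bounds. It rests on the normal and Poisson limits, which [1] uses for the same purpose.

**Lemma 2.** *Fix $x$, let $k=o(n)$, and put $W_n=(np_n(x)-k)/\sqrt k$. There is no real sequence $b_n$ such that $W_n-b_n=o(1+|b_n|)$ a.s.*

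*Proof.* The distances $|X_i-x|$ have the continuous distribution function $\mu(x,\cdot)$. So $p_n(x)$ is the $k$th smallest of $n$ independent uniform variables, and

$$P\{np_n(x)\le t\}=P\{B(n,t/n)\ge k\},\qquad0\le t\le n.$$

Pass to a subsequence along which $b_n\to b\in[-\infty,\infty]$, and $k$ either is constant or tends to infinity. If $k$ is constant, the Poisson limit theorem shows that $np_n(x)$ has a gamma limit law. If $k\to\infty$, the central limit theorem with $t=k+y\sqrt k$ shows that $W_n$ has a standard normal limit law.

In both cases $W_n$ converges in law to a nondegenerate variable $W$. Then $(W_n-b_n)/(1+|b_n|)$ converges in law to $(W-b)/(1+|b|)$ if $b$ is finite, and to $\mp1$ if $b=\pm\infty$. So it does not tend to zero a.s. ∎

*Proof of Theorem 1.* By (9), there is $h_0>0$ such that both (9) and $\mu(x,a)\ge af(x)$ hold for $0<a\le h_0$. By (10), almost surely $p_n(x)\le2k/n<h_0f(x)$ for large $n$. This forces $a_n(x)<h_0$, and then $a_n(x)\le2k/(nf(x))$. Now (9) and (11) give

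$$|\hat f_n(x)-f(x)|\le12f(x)\sqrt{\frac{\log n}k}+2L\Big(\frac{2k}{nf(x)}\Big)^\lambda.$$

For the stated $k$, both $\sqrt{\log n/k}$ and $(k/n)^\lambda$ are asymptotic to $(\log n/n)^{\lambda/(1+2\lambda)}$. This proves (3).

Next suppose that (4) and (5) hold with $k=o(n)$, and put $\delta_n=n^{-\lambda/(1+2\lambda)}$. By (1), almost surely

$$a_n(x)=\frac{k}{2nf(x)}\,(1+o(\delta_n))\to0.$$

With $c=e_1/(2f(x))^{1+\lambda}\ne0$, condition (4) then gives

$$np_n(x)=k+o(k\delta_n)+(c+o(1))\,k(k/n)^\lambda.$$

Set $b_n=c\sqrt k\,(k/n)^\lambda=c(\sqrt k\,\delta_n)^{1+2\lambda}$. Since $\sqrt k\,\delta_n\le1+|b_n/c|$, we obtain $W_n-b_n=o(1+|b_n|)$ a.s. This contradicts Lemma 2. ∎

## §3. The Almost Sure Rate of $\sup_x|\hat f_n(x)-f(x)|$

**Lemma 3.** *Under the $\lambda$-condition, for all $x$ and all $a,h>0$,*

$$|g(x,a)-f(x)|\le Lh^\lambda+\frac{\mu(x,a)}{2h}. \tag{12}$$

*Proof.* For $a\le h$ this follows from (9). For $a>h$ we have

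$$g(x,a)\le\frac{\mu(x,a)}{2h},\qquad f(x)\le Lh^\lambda+g(x,h)\le Lh^\lambda+\frac{\mu(x,a)}{2h}.$$

So $g(x,a)$ and $f(x)$ both lie between $0$ and the right side of (12). ∎

*Proof of Theorem 2.* Taking $a=1$ in (9) shows that $f\le L+1$. By Lemma 1, almost surely for all large $n$, both (11) and $p_n(x)\le2k/n$ hold for every $x$. Lemma 3 with $a=a_n(x)$ and $h=(k/n)^{1/(1+\lambda)}$ then gives

$$|g(x,a_n(x))-f(x)|\le Lh^\lambda+\frac k{nh}=(L+1)\Big(\frac kn\Big)^{\lambda/(1+\lambda)}.$$

Substituting in (11) yields (6). For the stated $k$, both $\sqrt{\log n/k}$ and $(k/n)^{\lambda/(1+\lambda)}$ are asymptotic to $(\log n/n)^{\lambda/(1+3\lambda)}$, and (7) follows. ∎

*Proof of Theorem 3.* Take a $C^\infty$ function $\varphi\ge0$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let

$$f(x)=c\,\{|x|^\lambda\varphi(x)+\varphi(x-4)\},$$

where $c$ is the normalizing constant. This density satisfies the $\lambda$-condition, and for $\lambda=2$ it is $C^\infty$ with compact support.

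Suppose that (8) holds, and put $\delta_n=n^{-\lambda/(1+3\lambda)}$. As in [1], we test the estimate at a zero of $f$ and at a point where $f$ is positive.

At $x=0$ we have $a_n(0)\le6$ a.s., and $\mu(0,a)\ge c_1a^{1+\lambda}$ for $0\le a\le6$, with some $c_1>0$. The uniform order statistic $p_n(0)$ has mean $k/(n+1)$, so $p_n(0)\le2k/n$ with probability at least $1/2$. On that event $a_n(0)\le(2k/(c_1n))^{1/(1+\lambda)}$, and hence

$$\hat f_n(0)-f(0)\ge c_2(k/n)^{\lambda/(1+\lambda)}$$

with a constant $c_2>0$. Thus (8) forces $(k/n)^{\lambda/(1+\lambda)}=o(\delta_n)$, which is equivalent to $\sqrt k\,\delta_n\to0$. In particular $k=o(n)$.

At $x=4$, (8) gives $\hat f_n(4)=c+o(\delta_n)$ a.s., so $a_n(4)\to0$ by (1). Since $f=c$ on $[3,5]$, for large $n$

$$np_n(4)=2nc\,a_n(4)=kc/\hat f_n(4)=k+o(k\delta_n).$$

At this point, therefore, $W_n=o(\sqrt k\,\delta_n)\to0$ a.s. This contradicts Lemma 2 with $b_n=0$. ∎
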